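# Uncertainty Quantification beyond the Nesting Condition: Polyhedral Confidence Sets with Bounded Contact Number

Claude

*Autonomous unpublished manuscript*

**Abstract** Uncertainty quantification asks for the least probability of a polyhedral safe set, given moment information and bounds on the probabilities of some confidence sets. Hanasusanto, Roitch, Kuhn and Wiesemann showed that this problem is tractable if the confidence sets are bounded and any two of them are strictly nested or disjoint. We replace this requirement with a bound on the *contact number* $k$. For polyhedral sets, $k$ is the largest number of mutually non-nested sets whose boundaries meet in one point. Assume that a Slater condition holds and that every set with an upper probability bound is either polyhedral relative to the support or satisfies the earlier requirement. The problem is then equivalent to a convex program whose constraints can be evaluated through polynomially many conic programs for each fixed $k$. For rational polyhedral data and fixed $k$, we compute the worst-case probability exactly in polynomial time, without Slater or boundedness conditions. The exponent $O(k)$ has optimal order under the Exponential Time Hypothesis. The polyhedral results extend to symmetry groups of fixed order, whereas unimodality makes the problem NP-hard already for $k=1$. We also answer a question of the same authors by reducing joint chance constraints over conic moment ambiguity sets with unimodality about the origin to those without unimodality.

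## 1 Introduction

Let the state of a system be described by a random vector $\tilde z\in\mathbb R^P$, and call the system safe if $S\tilde z\le t$, where $S\in\mathbb R^{J\times P}$ and $t\in\mathbb R^J$. If the distribution of $\tilde z$ is only known to lie in an *ambiguity set* $\mathcal P$, the best available guarantee is the value of the *uncertainty quantification problem*

$$\inf_{\mathbb P\in\mathcal P}\ \mathbb P[S\tilde z\le t].\tag{1}$$

If $S$ and $t$ depend affinely on a decision $x$, one imposes the *robust chance constraint*

$$\inf_{\mathbb P\in\mathcal P}\ \mathbb P[S(x)\tilde z\le t(x)]\ge1-\epsilon.\tag{2}$$

Hanasusanto, Roitch, Kuhn and Wiesemann [6] study both problems for ambiguity sets that prescribe generalized moments and bound the probabilities of conic representable confidence sets. Their central tractability result [6, Theorem 3] expresses (1) as a conic program of polynomial size. Besides a Slater condition, it requires that the confidence sets be bounded and that any two of them be disjoint unless one lies in the relative interior of the other. This *nesting condition* is easily violated. It typically fails when two sources of information are pooled, and it fails when a confidence set reaches the boundary of the support.

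Several approaches to non-nested information are known. Wiesemann, Kuhn and Sim [15], who introduced the nesting condition, develop *conservative approximations* for problems that violate it. Han et al. [5] give *exact convex reformulations* whose size grows exponentially with the number of confidence sets. Rychener et al. [13] show that *intersections of Wasserstein balls* are tractable if the number of balls or the dimension is fixed. For (2), convex reformulations are known for various *joint chance constraints* [7, 16] and for *individual chance constraints under unimodality* [6, 9].

Our contributions are the following.

- We extend [6, Theorem 3] to confidence sets with a bounded contact number $k$, provided that each set with an upper probability bound is polyhedral or isolated (see Section 2.1). Neither the dimension, nor the number of sets, nor the graph of their pairwise crossings is restricted.
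- For rational polyhedral data of encoding length $\Lambda$, we solve (1) exactly in time $\Lambda^{O(k)}$ without a Slater condition. Under the Exponential Time Hypothesis (ETH), the exponent cannot be reduced to $o(k)$.
- For polyhedral confidence sets, we extend both results to finite symmetry groups. Under unimodality, (1) is NP-hard even for disjoint confidence sets.
- We settle the case of (2) left open in [6, § 4.2], which concerns a fixed technology matrix, a conic moment ambiguity set and unimodality about the origin.

The main obstacle is that upper probability bounds force us to optimize over a convex set from which many polyhedra have been removed. The usual disjunction has exponentially many terms. We use a recursion of depth at most $k+1$ instead. It rests on a variant of the classical valuation property of support functions [14]. The closest geometric results we know concern quadratic programs with non-intersecting removed sets [8, 17] or with few intersecting constraints [1]. Our count of membership patterns adapts the technique of charging cells to local optima, see e.g. [10].

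Section 2 introduces the ambiguity sets. Sections 3 and 4 treat problems (1) and (2), respectively, and Section 5 collects the results. The proofs are given in the appendix.

**Notation.** We write $\mathcal P_0(\mathcal C)$ for the probability distributions supported on $\mathcal C$, and $\mathbb I_{[\cdot]}$ for the indicator of a statement. The support function of a possibly nonconvex set is $\sigma(c\mid\mathcal C)=\sup_{\xi\in\mathcal C}c^\top\xi$, with $\sigma(c\mid\emptyset)=-\infty$. Two sets are *comparable* if one contains the other. The words minimal and maximal refer to set inclusion.

## 2 Ambiguity Sets

### 2.1 Moment Ambiguity Sets

As in [6, 15], we append an auxiliary vector $u\in\mathbb R^Q$ to $z$ and write $\xi=(z,u)$. We consider

$$\mathcal P=\Big\{\mathbb P\in\mathcal P_0(\mathcal C_0):\ \mathbb E_{\mathbb P}[M\tilde\xi]=b,\quad \mathbb P[\tilde\xi\in\mathcal C_i]\in[\underline p_i,\overline p_i]\ \ \forall i\in\mathcal I\Big\},\tag{3}$$

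where $b\in\mathbb R^K$, $\mathcal I=\{1,\dots,I\}$ and $0\le\underline p_i\le\overline p_i\le1$. The support $\mathcal C_0$ and the confidence sets $\mathcal C_i\subseteq\mathcal C_0$ are distinct, nonempty, closed and convex, and they are described by conic inequalities. Their inclusion relations are assumed to be known. We put $\mathcal U=\{i\in\mathcal I:\overline p_i<1\}$.

We call a confidence set *polyhedral* if it is given as

$$\mathcal C_i=\mathcal C_0\cap\mathcal Q_i,\qquad \mathcal Q_i=\{\xi: f_l^\top\xi\le d_l\ \ \forall l\in\mathcal L_i\}.$$

The support itself need not be a polyhedron. We describe the safe set $\mathcal Q_0=\{\xi:Sz\le t\}$ in the same way, with rows indexed by $\mathcal L_0$. The sets $\mathcal L_i$ are disjoint, $L$ denotes the total number of rows, and $N=I+L+1$.

Let $\mathcal C_i^\uparrow$ be the intersection of all strict supersets of $\mathcal C_i$ among $\mathcal C_0,\dots,\mathcal C_I$. We call $\mathcal C_i$ *isolated* if

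- it is bounded,
- every other confidence set is comparable with it or disjoint from it, and
- it lies in the relative interior of $\mathcal C_i^\uparrow$, and $\dim\mathcal C_i^\uparrow\ge2$.

A polyhedral confidence set is *active* at $\xi$ if it contains $\xi$ and one of its rows is tight at $\xi$. Any other confidence set is active at all of its points. The **contact number** is the smallest $k\ge1$ such that no $k+1$ pairwise incomparable confidence sets are active at a common point.

Finally, define

$$m(\xi)=\big(M\xi,(\mathbb I_{[\xi\in\mathcal C_i]})_{i\in\mathcal I}\big),\qquad\mathcal M=\operatorname{conv}m(\mathcal C_0),\qquad\mathcal D=\{b\}\times\prod_{i\in\mathcal I}\mathcal D_i,$$

where $\mathcal D_i=[\underline p_i,\overline p_i]$ for $i\in\mathcal U$ and $\mathcal D_i=[\underline p_i,\infty)$ otherwise. We will use two conditions.

**(P)** Every set $\mathcal C_i$ with $i\in\mathcal U$ is polyhedral or isolated.

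**(S)** The origin lies in the relative interior of $\mathcal M-\mathcal D$.

Condition (S) holds under the Slater condition of [6], which keeps $\mathcal P$ nonempty under small perturbations of $b$ and of the probability bounds. Some restriction like (P) is needed, because deciding whether $\mathcal P$ is empty is strongly NP-hard for two nested second-order cone representable sets whose boundaries may touch [15, Theorem 2]. The role of $k$ is shown by the following result.

**Theorem 1** *Consider instances of (1) with $K=Q=0$ and $J=1$ in which $\mathcal C_0$ is a rational polytope, there are $k$ rational polyhedral confidence sets, and (S) holds. If $k$ is part of the input, it is strongly NP-hard to decide whether the value of (1) is $0$ or at least $3/4$. Under ETH, no algorithm decides this in time $f(k)\Lambda^{o(k)}$, where $f$ is computable and $\Lambda$ is the encoding length.*

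### 2.2 Structural Ambiguity Sets

*Symmetry.* For a finite group $G$ of invertible $P\times P$ matrices, $\mathcal P^G$ contains the distributions under which $g\tilde z$ has the same law as $\tilde z$ for all $g\in G$. The point symmetry studied in [6] corresponds to $G=\{\pm\mathrm{Id}\}$.

*Unimodality.* For $\alpha>0$, $\mathcal P^\alpha$ contains the distributions under which $\tilde z$ is $\alpha$-unimodal about the origin. This means that $\tilde z$ has the law of $\tilde\omega^{1/\alpha}\tilde y$, where $\tilde\omega$ is uniform on $(0,1)$ and independent of the random vector $\tilde y$, see [3].

### 2.3 Examples

*Example 1 (Nested Sets)* Under the boundedness and nesting conditions of [6], together with the dimension requirement of [6, § 2.1], every confidence set is isolated. Hence (P) holds and $k=1$.

*Example 2 (Pooled Information)* Let $\mathcal C_0=\{(z,U):U\succcurlyeq zz^\top\}$ and prescribe the mean of $(\tilde z,\tilde U)$. This fixes the mean of $\tilde z$ and bounds its covariance matrix. Suppose that each of $r$ sources bounds the probabilities of arbitrarily many polyhedra in $z$, and that any two polyhedra from the same source are comparable or disjoint. Then (P) holds and $k\le r$. The confidence sets are unbounded and meet the boundary of $\mathcal C_0$, so [6, Theorem 3] does not apply even for $r=1$.

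*Example 3 (Arbitrary Crossings)* Take any graph on $\mathcal I$. Let $\mathcal C_0$ be the probability simplex in $\mathbb R^I$, and define $\mathcal C_i$ by $z_i\ge2/5$ and $z_j\le1/5$ for all non-neighbors $j\ne i$. These sets are pairwise incomparable, and two of them intersect exactly when their indices are adjacent. No three of them intersect, so $k\le2$.

A small contact number also allows many sets to share a point. For instance, polygons in general position in the plane have $k\le2$ even if all of them contain the origin.

## 3 Uncertainty Quantification

We first describe the recursion. Let $\mathcal K$ be a closed convex set and let $\mathcal Q_i$, $i\in\mathcal O$, be finitely many polyhedra, which we call *obstacles*. A *selection* $\pi$ is a set of rows that contains at most one row of each obstacle. Let $\mathcal O_\pi$ index the obstacles that contribute a row to $\pi$, and put

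$$\mathcal W_\pi=\{\xi\in\mathcal K: f_l^\top\xi>d_l\ \ \forall l\in\pi\}.$$

If $\mathcal W_\pi=\emptyset$, we set $\mathcal F_\pi=\emptyset$. Otherwise, we set

$$\mathcal F_\pi=\Big\{\xi\in\mathcal K\cap\bigcap_{i\in\mathcal O_\pi}\mathcal Q_i:\ f_l^\top\xi=d_l\ \ \forall l\in\pi\Big\}.$$

With $\mathcal A_\pi=\bigcup_{i\in\mathcal O\setminus\mathcal O_\pi}(\mathcal F_\pi\cap\mathcal Q_i)$, define

$$H_\pi(c)=\begin{cases}\sigma(c\mid\mathcal F_\pi)&\text{if }\mathcal A_\pi=\emptyset,\\[2pt] \sigma(c\mid\mathcal F_\pi)-\sigma(c\mid\mathcal A_\pi)+\displaystyle\max_{i\in\mathcal O\setminus\mathcal O_\pi,\ l\in\mathcal L_i}H_{\pi\cup\{l\}}(c)&\text{otherwise.}\end{cases}\tag{4}$$

Lemma 1 in the appendix shows that $H_\emptyset(c)=\sigma(c\mid\mathcal K\setminus\bigcup_{i\in\mathcal O}\mathcal Q_i)$ whenever $\sigma(c\mid\mathcal K)<\infty$. All obstacles in $\mathcal O_\pi$ have a tight row throughout $\mathcal F_\pi$, which is how the contact number limits the depth of (4).

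For $T\subseteq\mathcal I$, define

$$\mathcal C_T=\mathcal C_0\cap\bigcap_{i\in T}\mathcal C_i,\qquad\mathcal R_T^1=\mathcal C_T\setminus\bigcup_{i\in\mathcal U\setminus T}\mathcal C_i,\qquad\mathcal R_T^0=\mathcal R_T^1\setminus\mathcal Q_0.$$

A *feasibility test* decides whether given conic inequalities and weak or strict linear inequalities have a common solution. Such tests are also needed to set up the conic program of [6, Theorem 3]. We can now state our main result.

**Theorem 2 (Moment Ambiguity Sets)** *Let $\mathcal P$ be an instance of (3) with contact number $k$ that satisfies (P) and (S). With $N^{O(k)}$ feasibility tests one can construct a family $\mathcal T$ of at most $N^{3k}$ subsets of $\mathcal I$ with the following properties.*

*(i) The worst-case probability (1) equals the optimal value of the convex program*

$$\begin{aligned}\sup\quad&\beta+b^\top\gamma+\sum_{i\in\mathcal I}(\underline p_i\lambda_i-\overline p_i\kappa_i)\\ \mathrm{s.t.}\quad&\beta\in\mathbb R,\ \ \gamma\in\mathbb R^K,\ \ \lambda,\kappa\in\mathbb R^I_+,\ \ \kappa_i=0\ \ \forall i\notin\mathcal U\\ &\beta+\sum_{i\in T}(\lambda_i-\kappa_i)+\sigma(M^\top\gamma\mid\mathcal R_T^e)\le e\qquad\forall T\in\mathcal T,\ \forall e\in\{0,1\}.\end{aligned}\tag{5}$$

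*(ii) Every feasible $\gamma$ satisfies $\sigma(M^\top\gamma\mid\mathcal C_0)<\infty$. For any $\gamma$ with this property, all support functions in (5) can be evaluated with $N^{O(k)}$ feasibility tests and conic programs of polynomial size. If the tests are exact and the programs are solved to additive accuracy $\eta$, the error is at most $(2k+3)\eta$.*

Theorem 2 contains [6, Theorem 3]. In the setting of Example 1 we may treat all confidence sets as non-polyhedral. By Lemma 3, the support functions in (5) then reduce to those of $\mathcal C_i$ and $\mathcal C_i\setminus\mathcal Q_0$, and dualizing them gives the conic program of [6].

In general, (5) is not presented as a single conic program. If $\mathcal C_0$ is bounded, eliminating $\beta$ leaves a finite concave objective. It can be maximized over any box, to any given accuracy, with polynomially many approximate evaluations [4, Theorem 4.3.13]. For polyhedral data we obtain an exact algorithm in the Turing model.

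**Theorem 3 (Rational Polyhedral Data)** *Assume that $\mathcal C_0$ is a polyhedron given by linear inequalities, that all confidence sets are polyhedral with contact number $k$, and that the data are rational with encoding length $\Lambda$. In time $\Lambda^{O(k)}$ one can decide whether $\mathcal P$ is empty and, if it is not, compute the value of (1), which is rational. Neither (S) nor boundedness is required.*

By Theorem 1, the order of the exponent is optimal under ETH.

We next add symmetry, using mixtures over orbits in the spirit of [6, 11]. For $\zeta=(z,(u_g)_{g\in G})$, put $\xi_g(\zeta)=(gz,u_g)$ and

$$\widehat{\mathcal C}_0=\{\zeta:\xi_g(\zeta)\in\mathcal C_0\ \ \forall g\in G\},\qquad\widehat m(\zeta)=\frac1{|G|}\sum_{g\in G}m(\xi_g(\zeta)).$$

**Theorem 4 (Symmetry)** *Assume that all confidence sets are polyhedral with contact number $k$, and that (S) holds with $\operatorname{conv}\widehat m(\widehat{\mathcal C}_0)$ in place of $\mathcal M$. Then the value of (1) over $\mathcal P\cap\mathcal P^G$ equals that of (5) with the last constraint group replaced by*

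$$|G|\beta+\sum_{g\in G}\sum_{i\in T_g}(\lambda_i-\kappa_i)+\sup\Big\{\sum_{g\in G}\gamma^\top M\xi_g(\zeta):\ \xi_g(\zeta)\in\mathcal R_{T_g}^{e_g}\ \forall g\Big\}\le\sum_{g\in G}e_g\tag{6}$$

*for all $(T_g)\in\mathcal T^G$ and $(e_g)\in\{0,1\}^G$. Feasibility requires the linear function in (6) to be bounded above on $\widehat{\mathcal C}_0$. In that case, all suprema can be evaluated with $(N|G|)^{O(k|G|)}$ feasibility tests and conic programs.*

*If $\mathcal C_0$ is a polyhedron and all data, including the listed elements of $G$, are rational, then Theorem 3 holds for $\mathcal P\cap\mathcal P^G$ with running time $\Lambda^{O(k|G|)}$ and without any Slater condition.*

The reformulation for unimodal distributions in [6, Theorem 5] admits no confidence sets other than the support. Our next result shows that even disjoint confidence sets cause intractability there.

**Theorem 5 (Unimodality)** *For every fixed $\alpha>0$, problem (1) over $\mathcal P\cap\mathcal P^\alpha$ is strongly NP-hard. This holds even if $K=Q=0$, $J=1$, the support is a box, and the confidence sets are pairwise disjoint boxes in its interior.*

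## 4 Chance Constrained Programming

A *conic moment ambiguity set* $\mathcal P^c$ is an instance of (3) in which $I=0$ and $\mathcal C_0$ is a closed convex cone. For such sets, [6, Theorem 12] represents (2) exactly by a conic system of polynomial size. It assumes a fixed technology matrix $S$, a Slater condition, and that no row $s_j$ of $S$ has $(s_j,0)$ in the polar cone of $\mathcal C_0$. The complexity of the corresponding problem over $\mathcal P^c\cap\mathcal P^\alpha$ is left open in [6]. We show that unimodality only rescales the right-hand side.

**Theorem 6** *Let $\mathcal P^c$ be a nonempty conic moment ambiguity set, let $\alpha>0$ and $\epsilon\in(0,1)$, and set*

$$\theta=\begin{cases}(\alpha+1)^{1/\alpha}&\text{if }\epsilon\le\alpha/(\alpha+1),\\[2pt] \dfrac{\alpha}{(\alpha+1)\,\epsilon\,(1-\epsilon)^{1/\alpha}}&\text{otherwise.}\end{cases}$$

*Then, for all $S$ and $t$,*

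$$\inf_{\mathbb P\in\mathcal P^c\cap\mathcal P^\alpha}\mathbb P[S\tilde z\le t]\ge1-\epsilon\quad\Longleftrightarrow\quad\inf_{\mathbb P\in\mathcal P^c}\mathbb P[S\tilde z\le\theta t]\ge1-\epsilon.$$

Thus, whenever [6, Theorem 12] applies to $\mathcal P^c$, replacing $t(x)$ with $\theta t(x)$ in its conic system gives an exact reformulation of the same size over $\mathcal P^c\cap\mathcal P^\alpha$. The scalar estimate behind Theorem 6 is of the classical Gauss–Winckler type. The conic structure makes it tight for every polyhedral safe set.

## 5 Summary

Table 1 compares our results with those of [6]. We have not determined whether (5) can be written as a single conic program of polynomial size for every fixed contact number.

**Table 1** Overview of the results.

| Problem | Result in [6] | This paper |
|---|---|---|
| (1), conic data | Bounded, strictly nested or disjoint sets; Slater condition | Any fixed $k$ under (P) and (S) (Theorem 2) |
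| (1), rational polyhedral data | As above | Exact in time $\Lambda^{O(k)}$, optimal order under ETH (Theorems 1 and 3) |
| (1), symmetry | Point symmetry, nested sets | Polyhedral sets, fixed $k$ and group order (Theorem 4) |
| (1), unimodality and confidence sets | Not treated | Strongly NP-hard for $k=1$ (Theorem 5) |
| (2), fixed $S$, conic moments, mode at the origin | Open | Reduces to the case without unimodality (Theorem 6) |

## Appendix: Proofs

We repeatedly use the classical *finite reduction* principle of Richter and Rogosinski: the expectation of an integrable function with values in a Euclidean space is a finite convex combination of values of that function.

**Proof of Theorem 1.** We reduce from the $k$-clique problem. It is NP-hard, and under ETH it has no algorithm with running time $f(k)|V|^{o(k)}$ [2]. Fix a graph $(V,E)$ with $|V|\ge\max\{3,k\}$, and write $z=(z_0,y_1,\dots,y_k)$ with $y_i\in\mathbb R^V$. The support $\mathcal C_0$ requires that $z_0\in[0,1]$, that each $y_i$ lies in the probability simplex, and that

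$$y_{iv}+y_{i'v'}\le1\qquad\text{whenever }i\ne i'\text{ and }\{v,v'\}\notin E,$$

including the case $v=v'$. The safety constraint is $z_0\le1/2$. For $i=1,\dots,k$, set

$$\mathcal C_i=\{z\in\mathcal C_0: z_0\ge1/2,\ \ y_{iv}\le1/2\ \ \forall v\in V\},\qquad[\underline p_i,\overline p_i]=[0,1/(4k)].$$

These sets are distinct, as one sees by taking $z_0=1$, $y_i=(2/3,1/3,0,\dots,0)$ and all other blocks uniform. If all blocks are uniform, $z$ lies in no confidence set for $z_0=0$ and in all of them for $z_0=1$. Thus $\mathcal M$ meets the interior of $\mathcal D$, and (S) holds.

If $v_1,\dots,v_k$ form a clique, take $z_0=1$ and let $y_i$ be the unit vector of $v_i$. This point of $\mathcal C_0$ is unsafe and lies in no confidence set, so (1) has value $0$.

Conversely, an unsafe point of $\mathcal C_0$ outside all confidence sets provides vertices $v_i$ with $y_{iv_i}>1/2$, and these form a clique. If there is no clique, the confidence sets therefore cover all unsafe points, and the value of (1) is at least $3/4$. ∎

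The proof of Theorem 2 uses three auxiliary results.

**Lemma 1** *In the setting of (4), let $\mathcal R=\mathcal K\setminus\bigcup_{i\in\mathcal O}\mathcal Q_i$ and assume that $\sigma(c\mid\mathcal K)<\infty$. Then $H_\emptyset(c)=\sigma(c\mid\mathcal R)$.*

*Suppose further that the obstacles have at most $L$ rows in total and that $\mathcal F_\pi=\emptyset$ whenever $|\pi|>D$. Then (4) needs $O((|\mathcal O|+1)(L+1)^{D+1})$ feasibility tests and linear maximizations over convex sets. Errors of at most $\eta$ in the maximal values cause an error of at most $(2D+1)\eta$. If $\mathcal K$ is compact, exact maximizers of these subproblems yield a maximizer over $\operatorname{cl}\mathcal R$, unless $\mathcal R=\emptyset$.*

*Proof.* Put $\mathcal X_\pi=\mathcal F_\pi\cap\operatorname{cl}(\mathcal R\cap\mathcal W_\pi)$. We show that $H_\pi(c)=\sigma(c\mid\mathcal X_\pi)$ for all $\pi$. This proves the first claim because $\mathcal X_\emptyset=\operatorname{cl}\mathcal R$. We begin with the identities

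$$\mathcal X_\pi\cup\mathcal A_\pi=\mathcal F_\pi,\qquad\mathcal X_\pi\cap\mathcal A_\pi=\bigcup_{i\in\mathcal O\setminus\mathcal O_\pi}\ \bigcup_{l\in\mathcal L_i}\mathcal X_{\pi\cup\{l\}}.\tag{7}$$

For the first identity, let $\xi\in\mathcal F_\pi\setminus\mathcal A_\pi$ and choose $\xi'\in\mathcal W_\pi$. The points $\xi+s(\xi'-\xi)$ with $s\in(0,1]$ lie in $\mathcal W_\pi$ and hence avoid the obstacles in $\mathcal O_\pi$. For small $s$ they also avoid the other obstacles, which are closed and do not contain $\xi$. Thus $\xi\in\mathcal X_\pi$.

In the second identity, the inclusion $\supseteq$ follows from $\mathcal F_{\pi\cup\{l\}}\subseteq\mathcal F_\pi\cap\mathcal Q_i$ and $\mathcal W_{\pi\cup\{l\}}\subseteq\mathcal W_\pi$. For the converse, let $\xi\in\mathcal X_\pi\cap\mathcal Q_i$ with $i\in\mathcal O\setminus\mathcal O_\pi$, and take a sequence in $\mathcal R\cap\mathcal W_\pi$ that converges to $\xi$. Along a subsequence, the same row $l\in\mathcal L_i$ is violated. This subsequence lies in $\mathcal R\cap\mathcal W_{\pi\cup\{l\}}$, and row $l$ is tight at $\xi$. Hence $\xi\in\mathcal X_{\pi\cup\{l\}}$.

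For every $r\in\mathbb R$, the set $\{\xi\in\mathcal F_\pi:c^\top\xi>r\}$ is convex and thus connected. It is covered by the closed sets $\mathcal X_\pi$ and $\mathcal A_\pi$. If it meets both of them, it therefore meets their intersection. Consequently,

$$\begin{aligned}\sigma(c\mid\mathcal X_\pi\cap\mathcal A_\pi)&=\min\{\sigma(c\mid\mathcal X_\pi),\sigma(c\mid\mathcal A_\pi)\},\\ \sigma(c\mid\mathcal F_\pi)&=\max\{\sigma(c\mid\mathcal X_\pi),\sigma(c\mid\mathcal A_\pi)\}.\end{aligned}$$

If $\mathcal A_\pi=\emptyset$, then $\mathcal X_\pi=\mathcal F_\pi$. Otherwise $\sigma(c\mid\mathcal A_\pi)$ and $\sigma(c\mid\mathcal F_\pi)$ are finite, and adding the two equations gives

$$\sigma(c\mid\mathcal X_\pi)=\sigma(c\mid\mathcal F_\pi)-\sigma(c\mid\mathcal A_\pi)+\sigma(c\mid\mathcal X_\pi\cap\mathcal A_\pi).\tag{8}$$

This remains valid if $\mathcal X_\pi=\emptyset$. Now (7) and downward induction on $|\pi|$ give $H_\pi(c)=\sigma(c\mid\mathcal X_\pi)$.

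The recursion visits only selections with at most $D+1$ rows, and there are at most $(L+1)^{D+1}$ of them. Each involves the convex sets $\mathcal W_\pi$, $\mathcal F_\pi$ and $\mathcal F_\pi\cap\mathcal Q_i$. The feasibility tests determine which values equal $-\infty$. A finite value arises from at most $D$ applications of the second case of (4), each adding an error of at most $2\eta$, and one application of the first case.

Finally, let $\mathcal K$ be compact and let $\xi$ maximize $c^\top\xi$ over $\mathcal F_\pi\ne\emptyset$. If $\xi\notin\mathcal A_\pi$, then $\xi$ is a maximizer over $\mathcal X_\pi$. Otherwise the first two terms on the right of (8) cancel. In that case we take the best of the maximizers over the nonempty sets $\mathcal X_{\pi\cup\{l\}}$, and $\mathcal X_\pi=\emptyset$ if there are none. ∎

In our applications, $\mathcal K\subseteq\mathcal C_0$, and the obstacles other than $\mathcal Q_0$ belong to pairwise incomparable confidence sets. Those in $\mathcal O_\pi$ are active at every point of $\mathcal F_\pi$. Lemma 1 therefore applies with $D=k+1$.

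The *pattern* of $\xi\in\mathcal C_0$ is $T(\xi)=\{i\in\mathcal I:\xi\in\mathcal C_i\}$. We call $T\subseteq\mathcal I$ *upward closed* if $i\in T$, $i'\in\mathcal I$ and $\mathcal C_i\subseteq\mathcal C_{i'}$ imply $i'\in T$. Every pattern is upward closed.

**Lemma 2** *With $N^{O(k)}$ feasibility tests one can construct a family $\mathcal T$ of at most $N^{3k}$ upward closed sets that contains every pattern.*

*Proof.* Assume first that all confidence sets are polyhedral, and put $\varphi_i(\xi)=\max_{l\in\mathcal L_i}(f_l^\top\xi-d_l)$. Then $\mathcal C_i$ is active at $\xi\in\mathcal C_0$ exactly when $\varphi_i(\xi)=0$. Choose one representative point for each pattern, and a closed Euclidean ball $\mathcal B$ around the origin that contains all of them. Choose $\delta>0$ so small that

- each representative satisfies $\varphi_i\ge\delta$ for all $i$ outside its pattern, and
- no point of $\mathcal C_0\cap\mathcal B$ satisfies $|\varphi_i|\le\delta$ for $k+1$ pairwise incomparable sets.

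The second requirement can be met because, for any $k+1$ such sets, $\max_i|\varphi_i|$ is continuous and positive on the compact set $\mathcal C_0\cap\mathcal B$.

Fix a pattern $T$. Let $T^-$ index the minimal sets in $T$, and let $T^+$ index the maximal sets outside $T$. Every point of the closed set

$$\mathcal Y=\{\xi\in\mathcal C_0:\ \varphi_i(\xi)\le0\ \ \forall i\in T^-,\quad\varphi_i(\xi)\ge\delta\ \ \forall i\in T^+\}$$

has pattern $T$, and $\mathcal Y$ contains the representative of $T$. Let $\xi_T$ be a point of least Euclidean norm in $\mathcal Y$. It lies in $\mathcal B$, so at most $k$ constraints of each group are tight at $\xi_T$.

For each tight $i\in T^+$, choose a row $l\in\mathcal L_i$ with $f_l^\top\xi_T-d_l=\delta$. Let $\mathcal Y'$ be the convex subset of $\mathcal C_0$ defined by the tight constraints of the first group and by $f_l^\top\xi-d_l\ge\delta$ for the chosen rows. All points of $\mathcal Y'$ near $\xi_T$ lie in $\mathcal Y$. Hence $\xi_T$ is a local minimizer, and thus the unique global minimizer, of the norm over $\mathcal Y'$. It follows that $\xi_T$ and its pattern $T$ are determined by at most $k$ sets and at most $k$ rows. There are thus at most $N^{2k}$ patterns.

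To list the patterns, introduce the confidence sets one at a time. Split each current pattern into its two possible extensions, and discard those that no point realizes. Lemma 1 decides realizability if we take $c=0$, $\mathcal K=\mathcal C_T$ and the maximal excluded sets as obstacles. No intermediate list is longer than the final one, so $N^{O(k)}$ tests suffice.

In general, apply this construction to the polyhedral sets alone. The non-polyhedral part of a pattern $T(\xi)$ is determined by its minimal members. These are pairwise incomparable and active at $\xi$, so there are at most $k$ of them. The at most $N^k$ possibilities can be listed by enlarging, one set at a time, collections of incomparable non-polyhedral sets that have a common point. Let $\mathcal T$ consist of the upward closed unions of a polyhedral and a non-polyhedral part. ∎

For $T\in\mathcal T$, let $\mathcal O_T^1$ index those maximal members of $\{\mathcal C_i:i\in\mathcal U\setminus T\}$ that are polyhedral, and put $\mathcal O_T^0=\mathcal O_T^1\cup\{0\}$.

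**Lemma 3** *If (P) holds, then $\mathcal R_T^e$ and $\mathcal R'=\mathcal C_T\setminus\bigcup_{i\in\mathcal O_T^e}\mathcal Q_i$ have the same convex hull for all $T\in\mathcal T$ and $e\in\{0,1\}$.*

*Proof.* We adapt the convex hull argument of [6, 15]. Clearly $\mathcal R_T^e\subseteq\mathcal R'$. Any $\xi\in\mathcal R'\setminus\mathcal R_T^e$ lies in a maximal member $\mathcal C_i$ of $\{\mathcal C_{i'}:i'\in\mathcal U\setminus T\}$ that is not polyhedral. By (P), this set is isolated.

Every set indexed by $T$ meets $\mathcal C_i$ and is thus comparable with it. Since $T$ is upward closed and $i\notin T$, every such set strictly contains $\mathcal C_i$. Therefore $\mathcal C_i^\uparrow\subseteq\mathcal C_T$.

Choose a line through $\xi$ in the affine hull of $\mathcal C_i^\uparrow$. If $e=0$, choose it so that $f_l^\top\xi$ is constant along the line for some row $l\in\mathcal L_0$ violated at $\xi$. This is possible because $\dim\mathcal C_i^\uparrow\ge2$. The line meets $\mathcal C_i$ in a compact segment. Its endpoints lie in the relative interior of $\mathcal C_i^\uparrow$. They also avoid the other maximal members, which are closed and disjoint from $\mathcal C_i$. Points slightly beyond the two endpoints therefore belong to $\mathcal R_T^e$, and $\xi$ lies between them. ∎

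**Proof of Theorem 2.** Take $\mathcal T$ from Lemma 2. Under the sign restrictions on $\lambda$ and $\kappa$, the last constraint group of (5) is equivalent to

$$\beta+\gamma^\top M\xi+\sum_{i\in T(\xi)}(\lambda_i-\kappa_i)\le\mathbb I_{[\xi\in\mathcal Q_0]}\qquad\forall\xi\in\mathcal C_0.\tag{9}$$

Indeed, each $\xi\in\mathcal C_0$ lies in $\mathcal R_{T(\xi)}^e$ for $e=\mathbb I_{[\xi\in\mathcal Q_0]}$, so the constraints of (5) imply (9). Conversely, let $\xi\in\mathcal R_T^e$. Then $\mathbb I_{[\xi\in\mathcal Q_0]}\le e$ and $T\subseteq T(\xi)$. Every $i\in T(\xi)\setminus T$ lies outside $\mathcal U$ and thus has $\lambda_i-\kappa_i\ge0$. Hence (9) implies the constraints of (5).

Taking expectations in (9) shows that the value of (5) is at most that of (1). For the reverse inequality, consider

$$v(a)=\inf\big\{\mathbb P[\tilde\xi\in\mathcal Q_0]:\ \mathbb P\in\mathcal P_0(\mathcal C_0),\ \ \mathbb E_{\mathbb P}[m(\tilde\xi)]\in\mathcal D+a\big\}.$$

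This function is convex, and $v(0)$ is the value of (1). By finite reduction its domain is $\mathcal M-\mathcal D$, where it takes values in $[0,1]$. By (S) and [12, Theorem 23.4], it has a subgradient $y=(\gamma,w)$ at $0$. Using Dirac distributions, we obtain

$$\mathbb I_{[\xi\in\mathcal Q_0]}\ge v(m(\xi)-m')\ge v(0)+y^\top(m(\xi)-m')\qquad\forall\xi\in\mathcal C_0,\ \forall m'\in\mathcal D.$$

Thus $\tau=\inf_{m'\in\mathcal D}y^\top m'$ is finite, which forces $w_i\ge0$ for $i\notin\mathcal U$. Let $\lambda$ and $\kappa$ be the positive and negative parts of $w$, and put $\beta=v(0)-\tau$. This point satisfies (9) and has objective value $\beta+\tau=v(0)$, which proves (i).

Inequality (9) implies $\sigma(M^\top\gamma\mid\mathcal C_0)<\infty$. The rest of (ii) follows from Lemma 3 and from Lemma 1 with $\mathcal K=\mathcal C_T$, $\mathcal O=\mathcal O_T^e$ and $D=k+1$. ∎

**Proof of Theorem 3.** All inclusion relations and feasibility tests reduce to linear programming. As all sets are polyhedral, we may replace $\mathcal U$ with $\mathcal I$, so that every point of $\mathcal R_T^e$ has pattern $T$. Let $v^\star$ be the value of (1), with $v^\star=\infty$ if $\mathcal P=\emptyset$.

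*Step 1: approximation by polytopes.* For $\delta\in(0,1)$, let $\mathcal Q_i^\delta$ arise from $\mathcal Q_i$ by increasing each $d_l$ by $\delta$. Put

$$\mathcal X_T^e(\delta)=\operatorname{cl}\Big(\{\xi\in\mathcal C_T:\|\xi\|_\infty\le1/\delta\}\setminus\bigcup_{i\in\mathcal O_T^e}\mathcal Q_i^\delta\Big).$$

These sets increase to $\mathcal R_T^e$ as $\delta\downarrow0$. Each is a finite union of polytopes. To obtain these, choose one violated row per obstacle, keep the choices for which the resulting system is solvable, and weaken the strict inequalities. With $\mathbf 1_T$ denoting the incidence vector of $T$, define

$$\begin{aligned}\mathcal Z(\delta)&=\operatorname{conv}\{(M\xi,\mathbf 1_T,e):\ T\in\mathcal T,\ e\in\{0,1\},\ \xi\in\mathcal X_T^e(\delta)\},\\ v_\delta&=\min\{s:\ (m',s)\in\mathcal Z(\delta),\ m'\in\mathcal D\}.\end{aligned}$$

A feasible pair $(m',s)$ yields a distribution in $\mathcal P$ under which the safe set has probability at most $s$. Conversely, for each $\mathbb P\in\mathcal P$, finite reduction shows that $(\mathbb E_{\mathbb P}[m(\tilde\xi)],\mathbb P[\tilde\xi\in\mathcal Q_0])\in\mathcal Z(\delta)$ for all small $\delta$. Hence $v_\delta\downarrow v^\star$.

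*Step 2: choice of $\delta$.* Call a polynomial in $\delta$ and $1/\delta$ *short* if its degree and the encoding lengths of its rational coefficients are bounded by a fixed polynomial in $\Lambda$.

The linear systems of Step 1 have coefficient matrices that do not depend on $\delta$, and their right-hand sides are affine in $\delta$ and $1/\delta$. By the theorem of the alternative, applied with basic multipliers, their solvability is determined by signs of short polynomials. By Cramer's rule, their basic solutions have the form $\xi^0+\delta\xi^1+\delta^{-1}\xi^2$ with coefficients of polynomial length. The feasibility of these solutions is again determined by signs of short polynomials.

The number $v_\delta$ is the value of a linear program with $O(K+I+1)$ rows, whose variables are the weights of these vertices. Its minors are short polynomials. Its feasible bases, and the order of their objective values, are thus determined by signs of short polynomials as well.

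By Cauchy's root bound, all of these signs are constant on an interval $(0,\delta_0]$ with $\delta_0=2^{-\operatorname{poly}(\Lambda)}$. There are two cases. Either $v_\delta=\infty$ on the whole interval, and then $\mathcal P=\emptyset$. Or one basis is optimal on the whole interval, and $v_\delta=p(\delta)/q(\delta)$ for short polynomials $p,q\in\mathbb Z[\delta]$.

In the second case, $v_\delta$ is bounded, so we may cancel powers of $\delta$ until $q(0)\ne0$. Then $v^\star=p(0)/q(0)$ has polynomial encoding length. After decreasing $\delta_0$ to another number of the same form, we have $|v_\delta-v^\star|\le2^{\operatorname{poly}(\Lambda)}\delta$ on $(0,\delta_0]$. Continued fractions therefore recover $v^\star$ from $v_\delta$ for a single $\delta\le\delta_0$ of polynomial encoding length.

*Step 3: computation of $v_\delta$.* Take $k+1$ pairwise incomparable confidence sets and one row of each. No point of $\mathcal C_0$ lies in all of their polyhedra $\mathcal Q_i$ with the chosen rows tight. This linear system has a Farkas certificate of polynomial length. If the polynomial that defines $\delta_0$ is large enough, the same certificate applies to the polyhedra $\mathcal Q_i^\delta$ for all $\delta\le\delta_0$.

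Lemma 1 thus applies to each $\mathcal X_T^e(\delta)$ with $D=k+1$. It allows us to maximize any linear function over $\mathcal Z(\delta)$ by solving $N^{O(k)}$ linear programs. The vertices of $\mathcal Z(\delta)$ have polynomial encoding length, and for such polytopes exact optimization and exact separation are polynomially equivalent [4, Theorem 6.4.9]. We can therefore separate over $\mathcal Z(\delta)$, hence over $\mathcal Z(\delta)\cap(\mathcal D\times\mathbb R)$, and then optimize over the latter set. This gives $v_\delta$ in time $\Lambda^{O(k)}$. ∎

**Proof of Theorem 4.** We claim that the value of (1) over $\mathcal P\cap\mathcal P^G$ equals

$$\inf\Big\{\frac1{|G|}\sum_{g\in G}\widehat{\mathbb P}[\xi_g(\tilde\zeta)\in\mathcal Q_0]:\ \widehat{\mathbb P}\in\mathcal P_0(\widehat{\mathcal C}_0),\ \ \mathbb E_{\widehat{\mathbb P}}[\widehat m(\tilde\zeta)]\in\mathcal D\Big\}.\tag{10}$$

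Given $\mathbb P\in\mathcal P\cap\mathcal P^G$, draw $\tilde z$ from its marginal. Then draw each $\tilde u_g$ from the conditional distribution of $u$ under $\mathbb P$ at the point $g\tilde z$. By invariance, each $\xi_g(\tilde\zeta)$ has law $\mathbb P$, so we obtain a feasible point of (10) with the same objective value.

Conversely, by finite reduction we may restrict (10) to finitely supported distributions. If $\tilde g$ is uniform on $G$ and independent of $\tilde\zeta$, then the law of $\xi_{\tilde g}(\tilde\zeta)$ belongs to $\mathcal P\cap\mathcal P^G$ and has the same objective value. This proves the claim.

The duality argument of Theorem 2 applies to (10) with $\widehat m$ in place of $m$. Its semi-infinite constraint requires, for each $\zeta\in\widehat{\mathcal C}_0$, the sum over $g\in G$ of the inequalities (9) at the points $\xi_g(\zeta)$. This constraint implies the stated boundedness. Applying the argument that follows (9) to each summand shows that it is equivalent to (6).

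Each supremum in (6) is covered by Lemma 1. We take $\mathcal K=\{\zeta:\xi_g(\zeta)\in\mathcal C_{T_g}\ \forall g\}$ and the obstacles $\xi_g^{-1}(\mathcal Q_i)$ for $g\in G$ and $i\in\mathcal O_{T_g}^{e_g}$. A selection with $\mathcal F_\pi\ne\emptyset$ contains at most $k+1$ rows for each $g$, so we may take $D=(k+1)|G|$.

For the last assertion, apply the proof of Theorem 3 to these sets and obstacles in the variable $\zeta$. The polytope $\mathcal Z(\delta)$ is now generated by the vectors $|G|^{-1}\sum_g(M\xi_g(\zeta),\mathbf 1_{T_g},e_g)$. The lifted data have polynomial encoding length, so Steps 1 and 2 are unchanged. Step 3 applies to each $g$ separately and gives $D=(k+1)|G|$. ∎

**Proof of Theorem 5.** Take a 3-SAT formula with variables $x_1,\dots,x_n$ and $I$ clauses, none of which contains a variable together with its negation. Let $z=(z_0,\dots,z_n)$ and $\mathcal C_0=[-2,2]^{n+1}$, and let the safety constraint be $z_0\le1$. For clause $i$, let $\mathcal C_i$ consist of the points of $[-1,1]^{n+1}$ with

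$$\frac{2i-1}{4I}\le z_0\le\frac{2i}{4I},\qquad z_p\le0\ \text{ if }x_p\text{ is in the clause},\qquad z_p\ge0\ \text{ if }\neg x_p\text{ is in the clause}.$$

These are disjoint boxes in the interior of $\mathcal C_0$. Set $\underline p_i=\overline p_i=0$. The set $\mathcal P\cap\mathcal P^\alpha$ contains the Dirac distribution at the origin.

Given a satisfying assignment, put $y_0=2$, and put $y_p=1$ if $x_p$ is true and $y_p=-1$ otherwise. The segment $[0,y]$ avoids every $\mathcal C_i$. The law of $\tilde\omega^{1/\alpha}y$ is thus feasible, and the value of (1) is at most $2^{-\alpha}$.

Now let the formula be unsatisfiable, and let $\tilde\omega^{1/\alpha}\tilde y$ have a feasible law. Since $\mathcal C_0$ is closed, $\tilde y\in\mathcal C_0$ almost surely. For $y\in\mathcal C_0$ with $y_0>1$, declare $x_p$ true exactly when $y_p>0$. Some clause $i$ is then false. The points of $[0,y]$ with $z_0\le1/2$ lie in $[-1,1]^{n+1}$, so $[0,y]$ meets $\mathcal C_i$ in a segment of positive length. As all confidence sets have probability zero, we must have $\tilde y_0\le1$ almost surely. The value of (1) is therefore $1$. ∎

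**Proof of Theorem 6.** Put $\bar\alpha=(\alpha+1)/\alpha$, so that $\mathbb E[\bar\alpha\tilde\omega^{1/\alpha}]=1$. Call a finite family of points $\xi_\nu=(z_\nu,u_\nu)\in\mathcal C_0$ a *decomposition* if $\sum_\nu M\xi_\nu=b$. Decompositions exist by finite reduction, since $\mathcal C_0$ is a cone, and we may always include the origin as a member.

For positive weights $q_\nu$ that sum to one, let $\tilde\xi'=(\tilde z',\tilde u')$ equal $\xi_\nu/q_\nu$ with probability $q_\nu$. The law of $\tilde\xi'$ belongs to $\mathcal P^c$. If $\tilde\omega$ is independent of $\tilde\xi'$, the law of $\bar\alpha\tilde\omega^{1/\alpha}\tilde\xi'$ belongs to $\mathcal P^c\cap\mathcal P^\alpha$.

If $t$ has a negative component, placing almost all weight on the origin shows that both infima in the theorem vanish. Assume now that $t\ge0$, and define

$$\rho(z)=\inf\{r>0:Sz\le rt\}\in[0,\infty],\qquad\mu=\sup_{\mathbb P\in\mathcal P^c}\mathbb E_{\mathbb P}[\rho(\tilde z)]\in[0,\infty].$$

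The function $\rho$ is positively homogeneous, and for $r>0$ we have $Sz\le rt$ if and only if $\rho(z)\le r$. With $s^\star=(\alpha+1)^{1/\alpha}$, put

$$\psi(s)=\begin{cases}s/(\bar\alpha s^\star)&\text{if }0\le s\le s^\star,\\ 1-s^{-\alpha}&\text{if }s^\star<s\le\infty.\end{cases}$$

The linear piece is tangent to the concave function $1-s^{-\alpha}$ at $s^\star$. Hence $\psi$ is an increasing concave majorant of $(1-s^{-\alpha})_+$. We claim that

$$\sup_{\mathbb P\in\mathcal P^c}\mathbb P[\rho(\tilde z)>\theta]=\min\{1,\mu/\theta\},\qquad\sup_{\mathbb P\in\mathcal P^c\cap\mathcal P^\alpha}\mathbb P[\rho(\tilde z)>1]=\psi(\bar\alpha\mu).\tag{11}$$

The upper bounds are trivial for $\mu=\infty$. For $\mu<\infty$, the first one is Markov's inequality. For the second, write $\tilde z=\tilde\omega^{1/\alpha}\tilde y$. Then $\mathbb E[\rho(\tilde y)]=\bar\alpha\,\mathbb E[\rho(\tilde z)]\le\bar\alpha\mu$, and Jensen's inequality gives

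$$\mathbb P[\rho(\tilde z)>1]=\mathbb E\big[(1-\rho(\tilde y)^{-\alpha})_+\big]\le\psi(\bar\alpha\mu).$$

For the lower bounds we may assume that $\mu>0$. Fix $0<a<\mu$ and $s>a$. Finite reduction, applied to $M\xi$ and a truncation of $\rho$, gives a decomposition with $\sum_\nu\rho(z_\nu)>a$. For the members with $\rho(z_\nu)>0$, choose numbers $a_\nu\in(0,\rho(z_\nu))$ that sum to $a$, and set $q_\nu=a_\nu/s$. Distribute the remaining weight $1-a/s$ over the other members, which include the origin. Then $\rho(\tilde z')>s$ with probability at least $a/s$.

Taking $s=\theta$ and $a\uparrow\min\{\mu,\theta\}$ proves the first identity in (11). The law of $\bar\alpha\tilde\omega^{1/\alpha}\tilde\xi'$ shows that the second supremum is at least

$$\frac as\big(1-(\bar\alpha s)^{-\alpha}\big)_+.$$

If $\mu<\infty$, take $s=\max\{s^\star/\bar\alpha,\mu\}$ and $a\uparrow\mu$. If $\mu=\infty$, take $a=s-1$ and $s\to\infty$. In both cases the bound tends to $\psi(\bar\alpha\mu)$, which proves (11).

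By the definition of $\theta$, each of the two suprema in (11) is at most $\epsilon$ if and only if $\mu\le\epsilon\theta$. ∎
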